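# Can an Orthogonal Modality Gap Last? A Buckling Perspective on Unnormalized Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models embed images and texts in two separate regions, offset by a nearly constant vector. Chowers et al. explain this with a convergence theorem that assumes zero variance along the gap and doubly stochastic softmax matrices, and they observe that both conditions hold approximately. We show that approximate versions do not suffice. We work with free, unnormalized embeddings at a fixed temperature, as their theorem does, and train by gradient flow. In every dimension $d\ge3$ we construct tight clusters that satisfy both hypotheses to any prescribed accuracy, yet whose gap converges to zero. The cause is buckling: the two modalities can bend together without changing any logit to first order. In the plane, with at least three pairs, only a measure-zero set of initializations reaches zero loss with a common nonzero gap vector. In higher dimensions we prove the same among runs whose shape converges to a nondegenerate configuration other than the regular simplex. This exception is necessary: with at most $d$ pairs, the gap survives on an open set of initializations.

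## 1. Introduction

Models such as CLIP [1] are trained to bring an image and its caption together, but they leave a modality gap [2]. Empirically, the gap is close to a single vector orthogonal to both modalities [3]. This structure is useful. Chowers et al. [4] show that such a vector can be subtracted without affecting retrieval, and that doing so improves robustness.

They also explain where the structure comes from. Starting from two tight clusters, the gradient first reduces the variance along the gap [4, Theorem 3.1]. If that variance is zero and the softmax matrices remain doubly stochastic, training ends with a constant orthogonal gap [4, Theorem 3.2]. In their simulations the two hypotheses hold only approximately. The natural next step would be a theorem that tolerates small errors, or one that covers random initializations.

In this work we show that neither extension holds in general. In Sec. 3.2 we find a deformation along which the gap supplies almost no restoring force. The modalities behave like the two faces of a plate whose thickness is the gap, and a sufficiently wide plate buckles. In Sec. 3.3 we prove that a common nonzero gap has probability zero in the plane, and in any dimension under a nondegeneracy condition. This covers the continuous-time version of the planar simulation in [4, Fig. 4]. In Sec. 3.4 we construct runs, arbitrarily close to satisfying the hypotheses, in which the gap closes completely. We also prove that the failure is very slow, so a long simulation can miss it.

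All results concern gradient flow on unnormalized embeddings at a fixed temperature. They do not contradict the theorem of [4] under its exact hypotheses.

## 2. Related Work

Zhang et al. [5] attribute the gap to dimensions that collapse at initialization and receive no gradient. Chowers et al. [4] identify the role of double stochasticity in this argument. They also simulate a run in which double stochasticity fails early and the gap closes. In our examples it holds to arbitrary accuracy at all times.

Other analyses work on the sphere. Yaras et al. [6] bound the rate at which the gap closes under a learned temperature, with the modalities constrained to be parallel. Yi et al. [7] study optima with the modalities confined to two hyperplanes. Both constraints exclude bending. Bangachev et al. [8] prove linear separability for certain zero-loss configurations, and Mager et al. [9] relate the gap to imperfect ranking at low temperature. These works do not address the stability of an orthogonal gap under unconstrained training.

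Our proofs use the monotone smoothed margin of Lyu and Li [10]. Ji and Telgarsky [11] prove directional convergence for homogeneous classifiers, and Vardi et al. [12] show that the limit need not maximize the margin even locally. Our measure-zero argument adapts the invariant-cone method behind the avoidance of strict saddles [13]. That theorem does not apply directly, since our runs diverge and the contracting directions become arbitrarily stiff. Escaping a rank-deficient configuration along an eigenvector of the multiplier matrix is an idea from low-rank semidefinite programming [14]. The language of contacts and equilibrium weights comes from rigidity theory [15], and the bending deformation is modeled on classical plate theory.

## 3. Theory

### 3.1. Notation and Definitions

Let $x_i,y_i\in\mathbb R^d$, $i=1,\dots,N$, be paired embeddings, and fix $\tau>0$. Following [4], let $Q^x$ and $Q^y$ be the row and column normalizations of the matrix $(e^{-\|x_i-y_j\|^2/\tau})_{ij}$, and let

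$$\mathcal L=-\frac1N\sum_i\big(\log Q^x(i,i)+\log Q^y(i,i)\big).$$

A *run* is a gradient flow trajectory of $\mathcal L$. It is *successful* if $\mathcal L\to0$, which happens as soon as $\mathcal L<(\log2)/N$ (Lemma A.1). The local gap vectors are $g_i=x_i-y_i$. A run *keeps a gap* if it is successful and all $g_i$ converge to the same nonzero vector.

The midpoints are $z_i=(x_i+y_i)/2$. Their mean is conserved, and we place it at the origin. The *shape* of the embedding is $z/\|z\|$, where $\|z\|^2=\sum_i\|z_i\|^2$.

For a shape $\bar z$ with distinct points, its *margin* is $\gamma=\min_{i\ne j}\|\bar z_i-\bar z_j\|^2$, and the minimizing pairs are its *contacts*. The shape is *flat* if it lies in a hyperplane. It is *balanced* if there are probability weights $\bar\omega$ on the contacts with

$$\sum_j\bar\omega_{ij}(\bar z_i-\bar z_j)=\gamma\bar z_i\quad\text{for all }i.\tag{1}$$

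It is *nondegenerate* if (1) holds with positive weights on all contacts, and each of the two linear maps

$$u\in(\mathbb R^d)^N\ \longmapsto\ \big(\langle u_i\mp u_j,\ \bar z_i-\bar z_j\rangle\big)_{\text{contacts }i<j}\tag{2}$$

is onto. Both maps are onto if the points can be removed one at a time so that each has linearly independent contact directions when removed: choose the $u_i$ in the reverse order.

### 3.2. Why Should an Orthogonal Gap Bend?

Moving a point along the gap changes its logits in proportion to the gap's length. This suggests that a large gap protects itself. However, the effect cancels if the local gap vectors tilt so as to stay normal to the surface of midpoints.

**Theorem 1.** *Suppose that $g_i=g\ne0$ and $z_i\perp g$ for all $i$, and that $Q^x$ is doubly stochastic. Let $f$ be a polynomial of degree at most two on $g^\perp$, with values $f_i$ and gradients $\nabla f_i$ at the $z_i$. Replace $z_i$ by $z_i+\lambda f_i\,g/\|g\|$ and $g_i$ by $g-\lambda\|g\|\nabla f_i$. Then*

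$$\mathcal L(\lambda)=\mathcal L(0)-\frac{2\lambda^2}{N\tau}\sum_{i,j}Q^x(i,j)\Big[(f_i-f_j)^2-\frac{\|g\|^2}{4}\|\nabla f_i-\nabla f_j\|^2\Big]+O(\lambda^4).$$

*Proof Sketch.* The first-order change in a logit is proportional to the error of the trapezoid rule for $\nabla f$, which vanishes. Double stochasticity removes one further term. Full proofs of all theorems are in Appendix A. ∎

For example, let the midpoints be the vertices of a cube of side $b$ and dimension at least two, and let $f$ be the product of two coordinates. The deformation is then perpendicular to the family of configurations with a constant orthogonal gap. Each row of $Q^x$ flips coordinates independently with probability $1/(1+e^{b^2/\tau})$. Substituting shows that bending lowers the loss unless

$$\|g\|^2\ \ge\ \frac{b^2}{1+e^{-b^2/\tau}}.$$

Training sends $b$ to infinity, so every fixed gap eventually violates this bound.

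### 3.3. When Does a Gap Survive Random Initialization?

We first show that a surviving gap must become orthogonal, with no assumption of double stochasticity.

**Theorem 2.** *On every successful run, $\|z\|\to\infty$ and $\sum_i\|g_i\|^2$ has a finite limit. If the run keeps a gap $g$, then $\sum_i\langle z_i,g\rangle^2/\|z\|^2\to0$.*

*Proof Sketch.* Late in training, $\sum_i\|g_i\|^2$ decreases up to an integrable error. A persistent lack of orthogonality would force an infinite decrease. ∎

Keeping a gap therefore requires an asymptotically flat shape. Our main theorem limits how often this occurs.

**Theorem 3.** *Let $N\ge3$ and $\tau>0$.*

*(a) For any $d\ge2$, the initializations of successful runs whose shape converges to a flat nondegenerate shape, other than a regular simplex on $N$ vertices, have Lebesgue measure zero.*

*(b) For $d=2$, the initializations whose runs keep a gap have Lebesgue measure zero. No convergence or nondegeneracy of the shape is assumed.*

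*Proof Sketch.* The weights in (1) define a graph Laplacian. Its eigenvalue $\gamma$ sets the rate at which the embedding expands. Unless the shape is a regular simplex, it has a larger eigenvalue, which drives a displacement out of the hyperplane. Tilting the local gaps cancels the resistance to that displacement. Two runs differing in this direction would separate faster than they grow, which is impossible. In the plane, the only possible flat limit is an equally spaced chain, and it is nondegenerate. ∎

By Theorem 2, part (a) shows that almost every run with a nondegenerate, non-simplex limit shape fails to keep a gap. Both parts apply to Gaussian clusters of any positive width and any separation. The simplex is a real exception.

**Theorem 4.** *Let $2\le N\le d$. Suppose the midpoints form a regular simplex and all local gaps equal a nonzero vector orthogonal to it. Then the run from every sufficiently close initialization keeps a gap.*

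*Proof Sketch.* The margin confines the shape near the simplex. The orthogonal complement of its span then moves by a small total amount, and the component of the gap in that complement converges. ∎

In the plane, the gap thus survives on a set of positive measure for two pairs, and for no larger number.

### 3.4. Approximate Double Stochasticity Does Not Preserve the Gap

Theorem 3 does not say what replaces the orthogonal gap. In the following examples the gap disappears.

**Theorem 5.** *Let $d\ge3$. Set $N=d+1$ if $d$ is odd and $N=2^{d-1}$ if $d$ is even. For all $\tau,r_0,G_0>0$ there is an initialization consisting of two clusters of radius $r_0$, with means at distance $G_0$, such that:*

*(a) Its run is successful and has a constant gap. At all times, the variance along the gap is zero and $Q^x,Q^y$ are doubly stochastic.*

*(b) For every $\xi>0$, there are initializations within distance $\xi$ of it whose runs are successful, keep all row and column sums of $Q^x,Q^y$ within $\xi$ of $1$ at all times, and satisfy $g_i\to0$ for every $i$.*

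*For odd $d$, the initializations in (b) include a nonempty open set.*

*Proof Sketch.* Use two simplices in orthogonal subspaces, or a cube. Symmetry reduces the flow to four variables, one of which is a bending amplitude. Almost every nearby run in this family buckles, and a buckled shape consumes the whole gap. ∎

For odd $d$, this uses just one more pair than Theorem 4 allows. Finally, we show why the failure is hard to observe.

**Theorem 6.** *For every successful run there is $c>0$ such that any run starting at a sufficiently small distance $\xi$ from it is, at each time $t\ge0$, within distance $c\,\xi\,(\log(t+3))^c$ of it.*

*Proof Sketch.* Runs separate at a rate at most proportional to the loss, whose time integral is $O(\log\log t)$. ∎

In Theorem 5(b), halving the gap therefore takes time at least $\exp(\Omega(\xi^{-1/c}))$ as $\xi\to0$.

## 4. Discussion

In the unnormalized model, the hypotheses of [4, Theorem 3.2] cannot be relaxed by any positive tolerance, whatever the temperature, the cluster radius or the initial gap. The orthogonal gap can be a very long transient without being the limit of training.

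Our measure-zero theorem is unconditional only in the plane. For $d\ge3$ it leaves out degenerate limit shapes, including packings with redundant contacts, and we do not know whether these can sustain a gap with positive probability when $N>d$. We have not treated normalization to the sphere, learned temperatures or finite step sizes. The robustness results of [4] concern a fixed embedding and are unaffected.

# Supplementary Material

## A. Theorem Proofs

### A.1. Preliminaries

Rescale space so that $\tau=1$. Put $L=N\mathcal L$, $w_i=g_i/2$ and $\theta=(z,w)$, with $\sum_iz_i=0$. After a constant rescaling of time, $\dot\theta=-\nabla L$. Write $\rho=\|\theta\|$ and $\hat\theta=\theta/\rho$.

For a pair $e=\{i,j\}$ with $i<j$, write $u_e=u_i-u_j$ and define

$$A_e=\|z_e\|^2-\|w_e\|^2,\qquad B_e=2\langle w_i+w_j,z_e\rangle,\qquad C_e=2\|w_i\|^2-2\|w_j\|^2.$$

The margin of the anchor $x_i$ against $y_j$ is $\|x_i-y_j\|^2-\|x_i-y_i\|^2$, and likewise for anchors in the other modality. Expanding squares shows that the four margins belonging to $e$ are

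$$A_e\pm B_e\pm C_e,\tag{3}$$

with $-C_e$ for the anchors $x_i,y_i$. List all margins as $m_k$. They are quadratic forms in $\theta$, and

$$L=\Psi(m)=\sum_{\text{anchors }n}L_n,\qquad L_n=\log\Big(1+\sum_{k\in n}e^{-m_k}\Big).$$

The numbers $q_k=-\partial_k\Psi=e^{-m_k-L_n}$ are the off-diagonal entries of $Q^x$ and $Q^y$. They are bounded, so $\|\nabla L\|=O(\rho)$. Hence the flow is complete and its time maps are diffeomorphisms.

Suppose $L<\log2$ from time $t_0$ on. Following [10], put

$$\ell=-\log(e^L-1)>0,\qquad \varepsilon=1-e^{-L}=\frac1{1+e^\ell},\qquad \pi_k=q_k/\varepsilon.$$

A prime denotes differentiation in the slow time $s=\int_{t_0}^t\varepsilon\,dt$. Then

$$\theta'=\nabla\ell=M\theta,\qquad M=\sum_k\pi_k\nabla^2m_k.$$

Since $\sum_kq_k=\sum_n(1-e^{-L_n})\in[\varepsilon,L]$, we have $1\le\sum_k\pi_k\le2$ and $\|M\|=O(1)$.

Let $E=\sum_ke^{-m_k}\in[L,e^L-1]$. Then $\pi_k=(1+O(L))e^{-m_k}/E$. The weights $\omega_e=4e^{-A_e}\cosh B_e\cosh C_e/E$ sum to one, and (3) gives

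$$M=\sum_e\omega_e\big(\nabla^2A_e-\tanh B_e\,\nabla^2B_e-\tanh C_e\,\nabla^2C_e\big)+O(L).\tag{4}$$

Let $(\Delta_\omega u)_i=\sum_j\omega_{ij}(u_i-u_j)$. Two consequences of (4) are

$$z'=2\Delta_\omega z+O(\|w\|+L\rho),\tag{5}$$

$$\tfrac12(\|w\|^2)'=-D+O(L\rho^2),\qquad D=\sum_e\omega_e\big(2\|w_e\|^2+B_e\tanh B_e+2C_e\tanh C_e\big).\tag{6}$$

Every term of $D$ is nonnegative. The implied constants so far depend only on $N$ and $d$. Put $\chi^2=\|\hat\theta'\|^2+D$.

**Lemma A.1.** *Suppose $L(t_0)<\log2$, and let $\gamma_0$ be the value of $\ell/\rho^2$ at $t_0$. Then $s\to\infty$, the run is successful, and:*

1. *$\ell/\rho^2$ is nondecreasing with a finite limit $\gamma$. Also $\rho'/\rho\ge2\gamma_0$ and $L\le e^{-\gamma_0\rho^2}$.*
2. *$\ell\le\min_km_k\le\rho\rho'/2\le\ell+O(1)$, with a constant depending only on $N$.*
3. *$\|w\|$ converges and $\int\chi^2ds<\infty$.*
4. *$\rho^2\asymp\log t$ and $\varepsilon\asymp1/(t\log t)$ as $t\to\infty$.*
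5. *Every limit point of $\hat\theta$ is $(\bar z,0)$ for a shape $\bar z$ of margin $\gamma$. Along some sequence of times tending to infinity, $\chi\to0$ and $(z/\rho,\omega)$ converges to a balanced shape and its weights.*

*Proof.* From $\log(1+e^{-m_k})\le L$ we get $m_k\ge\ell$. By homogeneity, $\nu:=\rho\rho'/2=\sum_k\pi_km_k\ge\min_km_k$. Since $\pi_k\le2e^{-(m_k-\ell)}$ and $\sum_k\pi_k=1+O(L)$, we also have $\nu\le\ell+O(1)$. This proves item 2.

Splitting $\nabla\ell$ into radial and tangential parts gives

$$(\ell/\rho^2)'=4\nu(\nu-\ell)/\rho^4+\|\hat\theta'\|^2\ \ge\ \|\hat\theta'\|^2.$$

The ratio $\ell/\rho^2$ is bounded by item 2, and $L\le e^{-\ell}$. This proves item 1 and the integrability of $\|\hat\theta'\|^2$.

If $s$ stayed bounded, so would $\rho$. Then $\varepsilon$ would be bounded below, contradicting the boundedness of $s$. Thus $s\to\infty$, $\rho$ grows exponentially in $s$, and $L\to0$. Moreover $\int L\rho^2ds<\infty$, so (6) proves item 3.

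We have $\frac d{dt}e^\ell=e^\ell\varepsilon\|\nabla\ell\|^2\asymp\rho^2\asymp\ell$. Hence $e^\ell/\ell\asymp t$, which proves item 4.

The first claim of item 5 follows from items 1–3. For the second, take times with $\chi\to0$ and a subsequence on which $z/\rho$ and $\omega$ converge. By item 2, the weights of non-contacts tend to zero and $\rho'/\rho\to2\gamma$. Dividing (5) by $\rho$ gives (1). ∎

We will also use the following fact. **A balanced shape spanning $N-1$ dimensions is a regular simplex with all weights positive.** Indeed, its coordinate columns span $\mathbf1^\perp$, so (1) forces $\Delta_{\bar\omega}=\gamma(I-\mathbf1\mathbf1^T/N)$.

**Lemma A.2.** *Let $\theta,\tilde\theta$ be two runs with losses below $\log2$, and let $\delta=\theta-\tilde\theta$. Let $J$ have rows $\nabla m_k((\theta+\tilde\theta)/2)$. Then*

$$\dot\delta=(\bar M-G)\delta,\qquad \bar M=\tfrac12(\varepsilon M+\tilde\varepsilon\tilde M),\qquad G=J^THJ,$$

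*where $H$ is symmetric and*

$$\tfrac14\operatorname{diag}\big(\min(e^{-m_k},e^{-\tilde m_k})\big)\preceq H\preceq\operatorname{diag}\big(\max(e^{-m_k},e^{-\tilde m_k})\big).$$

*Proof.* Because the margins are quadratic, $m-\tilde m=J\delta$ and $\dot\delta=\bar M\delta+J^T(q-\tilde q)$. Also $q-\tilde q=-H(m-\tilde m)$, where $H$ averages $\nabla^2\Psi$ over the segment from $\tilde m$ to $m$.

The block of $\nabla^2\Psi$ for anchor $n$ is $\operatorname{diag}(q)-qq^T$. By Cauchy–Schwarz it lies between $e^{-L_n}\operatorname{diag}(q)$ and $\operatorname{diag}(q)$. Convexity of $\Psi$ gives $e^{-L_n}\ge1/2$ along the segment, and the bounds follow. ∎

### A.2. Proof of Theorem 1

Let $h=\|g\|/2$. After the deformation,

$$A_e=\|z_e\|^2+\lambda^2\big(f_e^2-h^2\|\nabla f_i-\nabla f_j\|^2\big),\qquad C_e=2\lambda^2h^2\big(\|\nabla f_i\|^2-\|\nabla f_j\|^2\big),$$

$$B_e=2\lambda h\big(2f_e-\langle\nabla f_i+\nabla f_j,z_e\rangle\big)=0.$$

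The last equality holds because $f$ has degree at most two. Thus each margin is affine in $\lambda^2$, and the change in $L$ is $-\sum_kq_k(m_k(\lambda)-m_k(0))+O(\lambda^4)$.

At $\lambda=0$, both anchors $x_i$ and $y_i$ give weight $Q^x(i,j)$ to index $j$. The $C_e$ terms therefore contribute a multiple of $\sum_{i,j}Q^x(i,j)(\|\nabla f_i\|^2-\|\nabla f_j\|^2)$, which vanishes by double stochasticity. The $A_e$ terms give the stated formula after restoring $N$ and $\tau$. ∎

### A.3. Proof of Theorem 2

The first claim is in Lemma A.1. Suppose all $w_i\to hv$, with $h>0$ and $\|v\|=1$. Put $p_i=\langle z_i,v\rangle/\rho$. By (5),

$$\tfrac12(\|p\|^2)'\le2\sum_e\omega_ep_e^2-2\gamma_0\|p\|^2+o(1).$$

We have $B_e/\rho=4hp_e+o(1)$, $p_e^2\le2|p_e|$ and $|B_e|\le1+B_e\tanh B_e$. Hence $\sum_e\omega_ep_e^2\le O(D)+o(1)$. Since $D$ is integrable, Grönwall's inequality gives $p\to0$. ∎

### A.4. Proof of Theorem 3

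Fix a flat nondegenerate shape $\bar z$, other than a regular simplex, with margin $\bar\gamma$ and weights $\bar\omega$. Put $\bar\theta=(\bar z,0)$, and let $\mu$ be the largest eigenvalue of $\Delta=\Delta_{\bar\omega}$.

The matrix $\Delta$ has trace $2$ and annihilates $\mathbf1$. The mean squared distance between points of any shape is $2/(N-1)$, and here the distances are not all equal. Therefore

$$\mu\ge\frac2{N-1}>\bar\gamma.\tag{7}$$

Define

$$U=\{(u,0):\ \Delta u=\mu u,\ \ \langle u_e,\bar z_e\rangle=0\text{ for every contact }e\}.$$

This space is nonzero: take $u_i=f_iv$, where $f$ is a top eigenvector and $v$ is normal to $\bar z$.

Let $F(\bar z,K,\eta,T)$ be the Borel set of states at time $T$ whose runs satisfy, for all $t\ge T$,

$$\|\hat\theta-\bar\theta\|\le\eta,\qquad\|w\|\le K,\qquad \frac{\rho^2}{\log t}\in[K^{-1},K],\qquad \varepsilon t\log t\in[K^{-1},K],$$

and also $\int_T^\infty\varepsilon\chi^2dt\le\eta^2$.

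**Lemma A.3.** *For each $K\ge1$ there is $\eta>0$ such that, for all large $T$, no two distinct points of $F(\bar z,K,\eta,T)$ differ by a vector in $U$.*

*Proof.* Constants depend only on $\bar z$ and $K$ unless stated otherwise. We choose $\eta$ small and then $T$ large. In particular, $L\le\eta$ and $1/\rho\le\eta$ for $t\ge T$.

*Step 1: one run.* Lemma A.1(2) gives

$$\rho'/\rho=2\bar\gamma+O(\eta).\tag{8}$$

Margins of non-contacts satisfy $m_k-\ell\ge c\rho^2$. For large $T$ they therefore satisfy $\rho^2e^{-m_k}\le\eta\varepsilon$.

Dividing (5) by $\rho$ gives $\Delta_\omega\bar z=\bar\gamma\bar z+O(\eta+\chi)$. On contact weights, the map $\omega\mapsto\Delta_\omega\bar z$ is the transpose of the first map in (2), so it is injective. Hence $\omega=\bar\omega+O(\eta+\chi)$. By (6), both $\omega_e|\tanh B_e|$ and $\omega_e|\tanh C_e|$ are at most $\chi$. Thus (4) gives

$$M=M_0+O(\eta+\chi),\qquad M_0(u,\tilde u)=(2\Delta u,-2\Delta\tilde u).$$

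The four margins of $e$ satisfy $e^{-m_k}=\frac14E\omega_e(1\mp\tanh B_e)(1\mp\tanh C_e)$. Since contact weights are positive, there is $c_0>0$ such that

$$\chi\le c_0\quad\Longrightarrow\quad e^{-m_k}\ge c\varepsilon\ \text{ for every margin of a contact.}\tag{9}$$

*Step 2: a moving subspace.* Take two runs from $F$, and use the notation of Lemma A.2. They satisfy $\varepsilon\asymp\tilde\varepsilon$ and $\rho\asymp\tilde\rho$. Put

$$\bar\varepsilon=\tfrac12(\varepsilon+\tilde\varepsilon),\qquad\kappa=\eta\bar\varepsilon+\varepsilon\chi+\tilde\varepsilon\tilde\chi.$$

Then $\bar M=\bar\varepsilon M_0+O(\kappa)$.

By (2), the gradients $\nabla A_e,\nabla B_e$ of the contacts are linearly independent at $\bar\theta$. Their common kernel $\mathcal K(\phi)$ therefore depends smoothly on $\phi$ near $\bar\theta$, and $U\subset\mathcal K(\bar\theta)$. Project $U$ orthogonally into $\mathcal K(\phi)$, and let $P(\phi)$ be the orthogonal projection onto the image. It is smooth near $\bar\theta$, and $P(\bar\theta)$ projects onto $U$.

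Evaluate $P$ at $\phi=(\theta+\tilde\theta)/\|\theta+\tilde\theta\|=\bar\theta+O(\eta)$. The component of $\dot\theta=\varepsilon(\rho'\hat\theta+\rho\hat\theta')$ perpendicular to $\phi$ is $O(\varepsilon\rho(\eta+\chi))$, and likewise for the other run. Consequently,

$$P=P(\bar\theta)+O(\eta),\qquad\|\dot P\|=O(\kappa).$$

*Step 3: two quadratic bounds.* For $a$ in the range of $P$,

$$a^TGa\le O(\kappa)\|a\|^2.\tag{10}$$

Indeed, for a contact only $\nabla C_e$ contributes to $Ja$. This gradient is bounded and acts on the $w$-component of $a$, which is $O(\eta)\|a\|$. Non-contacts contribute $O(\eta\bar\varepsilon)\|a\|^2$ by Step 1.

Next, there is $\beta>0$ such that, for $b$ in the kernel of $P$,

$$\bar\varepsilon\,b^TM_0b-\tfrac14b^TGb\le\big((2\mu-\beta)\bar\varepsilon+O(\kappa)\big)\|b\|^2.\tag{11}$$

To see this, let $R_\phi(b)=\sum_{\text{contacts}}\langle\nabla A_e(\phi),b\rangle^2$. The positive semidefinite forms $2\mu\|b\|^2-b^TM_0b$ and $R_{\bar\theta}(b)$ have common kernel $U$. Their sum is thus at least $\beta\|b\|^2$ on $U^\perp$, for some $\beta>0$.

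If $\chi,\tilde\chi\le c_0$, then (3), (9) and Lemma A.2 give

$$\tfrac14b^TGb\ge c\bar\varepsilon\rho^2R_\phi(b)\ge\bar\varepsilon R_\phi(b)$$

for large $T$. Replacing $\phi$ by $\bar\theta$, and $b$ by its projection onto $U^\perp$, changes the two forms by $O(\eta)\|b\|^2$. This proves (11) at such times. At all other times $\kappa\ge c\bar\varepsilon$, and (11) follows from $G\succeq0$.

*Step 4: an invariant cone.* Let $a=P\delta$ and $b=\delta-a$. For a function $\alpha(t)\in[1,2]$ to be chosen, put $Y=\|a\|^2-\alpha\|b\|^2$. Then

$$\tfrac12\dot Y=\langle a-\alpha b,(\bar M-G)(a+b)\rangle+\tfrac12(1+\alpha)\delta^T\dot P\delta-\tfrac12\dot\alpha\|b\|^2.$$

Since $G\succeq0$,

$$-\langle a-\alpha b,G(a+b)\rangle\ge-\tfrac32a^TGa+\tfrac\alpha4b^TGb.$$

Also $M_0a=2\mu a+O(\eta)\|a\|$. Put $\zeta=(\varepsilon\chi^2+\tilde\varepsilon\tilde\chi^2)/\eta$, so that $\kappa\le3\eta\bar\varepsilon+\zeta$ and $\int_T^\infty\zeta\,dt\le2\eta$. By (10) and (11), for a constant $c_1$ independent of $\alpha$,

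$$\tfrac12\dot Y\ge2\mu\bar\varepsilon Y+\beta\bar\varepsilon\|b\|^2-c_1(\eta\bar\varepsilon+\zeta)\|\delta\|^2-\tfrac12\dot\alpha\|b\|^2.$$

Choose $\alpha(t)=2-6c_1\int_T^t\zeta$. Require $12c_1\eta\le1$ and $3c_1\eta\le\beta$. Then $\alpha\in[1,2]$, and $\|\delta\|^2\le Y+3\|b\|^2$ yields

$$\tfrac12\dot Y\ge\big((2\mu-c_1\eta)\bar\varepsilon-c_1\zeta\big)Y.$$

If $0\ne\delta(T)\in U$, then $Y(T)>0$. With $S=\int_T^t\bar\varepsilon\to\infty$, it follows that $\|\delta\|^2\ge Y\ge c_2e^{(4\mu-2c_1\eta)S}$. On the other hand, (8) gives $\|\delta\|^2=O(\rho\tilde\rho)\le c_3e^{(4\bar\gamma+O(\eta))S}$. Here $c_2,c_3>0$ may depend on the runs. For small $\eta$, these bounds contradict (7). ∎

*Proof of part (a).* Each set $F$ in Lemma A.3 meets every line parallel to a fixed nonzero vector of $U$ at most once. It is null by Fubini's theorem, and so is its preimage under the time-$T$ map.

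For each integer $K$, cover the shapes in part (a) by countably many open balls, centered at such shapes $\bar z$ and of radii $\eta(\bar z,K)$. By Lemma A.1, a successful run converging to one of these shapes lies in a corresponding set $F$ for some integer $K$ and all large integers $T$. A countable union of null sets is null. ∎

For a fixed $\bar z$, the same argument applies inside any flow-invariant linear subspace containing a nonzero vector of $U$. We use this in Sec. A.6.

*Proof of part (b).* Suppose a planar run keeps a gap $g$. By Theorem 2, all its limit shapes lie on the line $g^\perp$. One of them is balanced, by Lemma A.1(5). Order its points as $\bar z_1<\dots<\bar z_N$. Only neighbors can be contacts, so summing (1) over $i\le j$ gives

$$\bar\omega_{j,j+1}(\bar z_j-\bar z_{j+1})=\gamma\sum_{i\le j}\bar z_i<0\qquad(1\le j<N).$$

Every neighboring pair is therefore a contact of positive weight, and the points are equally spaced.

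Every other limit shape has the same minimum spacing and the same sum of squared pairwise distances, so it too is equally spaced. There are finitely many such shapes on $g^\perp$, and the limit set is connected. Hence the shape converges. Removing endpoints one at a time shows that the limit is nondegenerate. It is not a regular simplex because $N\ge3$, so part (a) applies. ∎

### A.5. Proof of Theorem 4

Call a centered finite set $\mathcal A$ of unit vectors *symmetric* if an orthogonal group acts transitively on it, and the stabilizer of each $a\in\mathcal A$ fixes only multiples of $a$ in $\operatorname{span}\mathcal A$. A regular simplex is symmetric.

**Lemma A.4.** *Let $\mathcal A$ be symmetric. Start from $z_a=ra$ and $w_a=w_0\perp\mathcal A$, with $r>0$. The run retains this form, with $w_0$ constant and $r\to\infty$. It is successful, and $Q^x,Q^y$ are always doubly stochastic.*

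*Proof.* At such a state, the matrix $(e^{-\|x_a-y_b\|^2})$ is symmetric with equal row sums. This gives double stochasticity, and shows that the four $q_k$ of each pair have a common value $q_e$. By (3), $\dot w=0$ and $\dot z=8\Delta_qz$. By symmetry, $\Delta_qz$ is a multiple of $z$, and the multiple is positive because $\langle z,\Delta_qz\rangle>0$. Thus $\dot r$ is a positive continuous function of $r>0$. Hence $r\to\infty$ and all margins diverge. ∎

**Lemma A.5.** *Let $2\le N\le d+1$. Suppose a successful run converges in shape to a regular simplex and has $w_i\to w_\infty$ for all $i$. Every run starting sufficiently close to it is successful, and its $w_i$ have a common limit. This limit tends to $w_\infty$ as the initial perturbation tends to zero, and it equals zero if $N=d+1$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{z_i\}$. Let $\bar w$ be the mean of the $w_i$, and put

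$$b=\Pi\bar w,\qquad V=\sum_i\|w_i-b\|^2=\|w\|^2-N\|b\|^2.$$

On the given run, $b\to w_\infty$ and $V\to0$. This is immediate if $w_\infty=0$ and follows from Theorem 2 otherwise. For small $\eta>0$, choose a late time $T$ at which

$$\ell/\rho^2>\tfrac2{N-1}-\eta,\qquad\rho>1/\eta,\qquad V<\eta,\qquad\|b-w_\infty\|<\eta.$$

These inequalities also hold at time $T$ for all runs starting nearby. Consider one such run. Constants below depend only on $N$, $d$ and $\|w_\infty\|$, and integrals start at time $T$.

By Lemma A.1, $\int ds/\rho=O(\eta)$ and $L\rho^2=O(1/\rho)$. By (6), $\|w\|=O(1)$.

At all later times, $\|z_e\|^2/\rho^2\ge A_e/\rho^2\ge\ell/\rho^2>2/(N-1)-\eta$, while the mean of $\|z_e\|^2/\rho^2$ is at most $2/(N-1)$. Thus $z/\rho$ stays near a regular simplex. As an $N\times d$ matrix, $z$ has rank $N-1$ and nonzero singular values at least $c\rho$. Differentiating $z\Pi=0$ and using (5) gives $\|\Pi'\|=O(1/\rho)$.

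Summing the equations for the $w_i$ given by (4), and using $\Pi z_e=0$, we obtain

$$Nb'=-4\sum_e\omega_e\tanh C_e\ \Pi w_e+O(1/\rho).\tag{12}$$

Now $C_e=4\langle b,w_e\rangle+O(\sqrt V\|w_e\|)$. Also $\sum_e\omega_eC_e\tanh C_e\le D/2$ and $\sum_e\omega_e|\tanh C_e|\,\|w_e\|\le D$. Combining (6) and (12) yields

$$\tfrac12V'\le-\tfrac12D+O(\sqrt V)D+O(1/\rho).$$

While $V$ is below a fixed small constant, the right side is at most $-D/4+O(1/\rho)$. For small $\eta$, it follows that $V=O(\eta)$ forever and $\int D\,ds=O(\eta)$. By (12), $b$ converges to a vector within $O(\eta)$ of $w_\infty$. Since $\|w\|$ converges, so does $V$.

Along the sequence in Lemma A.1(5), the limit shape spans $N-1$ dimensions, so all limiting weights are positive. Thus $D\to0$ forces $w_e\to0$ and $B_e\to0$ for every $e$. Dividing $B_e$ by $\rho$ gives $(I-\Pi)\bar w\to0$. So $V\to0$ along this sequence, and therefore along the whole run. Finally, $\Pi=0$ when $N=d+1$. ∎

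Theorem 4 follows by applying Lemma A.5 to the simplex run of Lemma A.4. ∎

### A.6. Proof of Theorem 5

*The construction.* We choose unit vectors $\mathcal A\subset\mathbb R^{d-1}$, a coloring $\sigma:\mathcal A\to\{\pm1\}$ and a group $\Gamma$.

- For even $d$, take the normalized vertices of the cube, colored by the product of their signs. Let $\Gamma$ consist of the signed permutations.
- For odd $d$, split $\mathbb R^{d-1}$ into two orthogonal copies of $\mathbb R^{N/2-1}$. Place a centered regular simplex with $N/2$ vertices in each, one of each color. Let $\Gamma$ be generated by their symmetries and their exchange.

In both cases $\mathcal A$ is symmetric, and each $R\in\Gamma$ multiplies all colors by a sign $\sigma_R$. The contacts are the closest pairs of opposite color, and they are not antipodal. The contact directions at each point are linearly independent. By symmetry, uniform weights satisfy (1).

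Thus $\mathcal A\times\{0\}$ gives a flat nondegenerate shape that is not a regular simplex. Its contact graph is regular and bipartite, so $\sigma$ is a top eigenvector of its Laplacian.

Let $R\in\Gamma$ act on states by relabeling $a$ as $Ra$, applying $R\oplus\sigma_R$ to all vectors, and exchanging the modalities if $\sigma_R=-1$. These isometries preserve $L$. Their common fixed space $\mathcal S$ is therefore invariant under the flow. It consists of the states

$$z_a=(ra,\ \sigma(a)p),\qquad w_a=(\sigma(a)ua,\ h),\qquad (r,p,u,h)\in\mathbb R^4.$$

Take $(r,p,u,h)=(r_0,0,0,G_0/2)$ as the reference initialization. Lemma A.4 proves (a).

*Approximate double stochasticity.* Choose $T$ at which the reference run has $L<\min(\xi,\log2)$. Nearby runs satisfy the same inequality, so they are successful. On $[0,T]$, their row and column sums are within $\xi$ of $1$ by continuity. After $T$ the same holds because the total off-diagonal mass is $\sum_kq_k\le L<\xi$.

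*Buckling.* Let $d_1<4$ and $d_2>0$ be the least squared distances in $\mathcal A$ between points of opposite and equal colors, respectively. For a successful run in $\mathcal S$, each limit shape satisfies

$$N(\bar r^2+\bar p^2)=1,\qquad\min(d_1\bar r^2+4\bar p^2,\ d_2\bar r^2)=\gamma.$$

There are finitely many solutions, so the shape converges. The limit has $\bar r\ne0$.

For each of the two flat shapes with $\bar p=0$, the $p$-direction of $\mathcal S$ lies in $U$. By Sec. A.4, the runs converging to these shapes start in a null subset of $\mathcal S$. We can therefore choose an initialization in $\mathcal S$, arbitrarily close to the reference one, with $\bar p\ne0$.

*The gap closes.* Consider the sequence in Lemma A.1(5) for this run. The last coordinate of (1) shows that some contact $e=\{a,b\}$ of opposite colors has positive limiting weight. Since $D\to0$, along this sequence

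$$\|w_e\|=|u|\,\|a+b\|\to0,\qquad |B_e|=2|d_1ur+4hp|\to0.$$

Here $\|a+b\|^2=4-d_1>0$, so $u\to0$. Dividing the second relation by $\rho$ then gives $h\to0$. Since $\|w\|$ converges, $w\to0$ along the whole run. This proves (b).

For odd $d$, the limit shape is balanced and spans $d=N-1$ dimensions, so it is a regular simplex. By Lemma A.5, the gap also closes for all nearby initializations in the full space. ∎

### A.7. Proof of Theorem 6

Choose $t_0$ at which the given run has $L<\log2$. On $[0,t_0]$, nearby runs stay within distance $O(\xi)$ of it. At $t_0$, their values of $\ell$ and $\rho$ are uniformly bounded above and away from zero. All constants below are therefore uniform over these runs.

For $t\ge t_0$, Lemma A.2 with $G\succeq0$ and $\|M\|=O(1)$ gives

$$\|\delta(t)\|\le\|\delta(t_0)\|\,e^{O(s+\tilde s)}.$$

By Lemma A.1(1), $e^s$ is bounded by a constant times a fixed power of $\rho$, and $\rho^2=O(\ell)$. Finally, $\frac d{dt}e^\ell=O(\rho^2)=O(e^{\ell/2})$, so $\ell=O(\log(t+3))$. Applying these bounds to both runs proves the theorem. ∎
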